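# Field Integrators Beyond Trees: From Separator Lower Bounds to Near-Linear Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast tree-field integrators multiply by the matrix $[f(\mathrm{dist}(u,v))]$ of a weighted tree exactly and in polylog-linear time whenever $f$ is *cordial* (Choromanski et al., 2024). We study how far this extends beyond trees. We construct an explicit, continuous, decreasing cordial function whose exact integration takes $\Omega(N^{3/2})$ operations on weighted grids and $N^{2-o(1)}$ operations on graphs of maximum degree three. These bounds are **unconditional** and allow unlimited preprocessing. It follows that (a) a minor-closed class supports polylog-linear integration of all cordial functions **if and only if** its treewidth is bounded, and (b) on any subgraph-closed class, such integration forces balanced separators of polylogarithmic size. Allowing a small relative error removes every restriction on the graph. If $f\ge0$ grows by at most a constant factor on each interval $[r,2r]$, we integrate nonnegative fields within a factor $1\pm\epsilon$ in near-linear time on **all** weighted graphs. For every other $f\ge 0$, even a constant-factor approximation is as hard as Orthogonal Vectors.

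## 1 Introduction

Many learning algorithms spend most of their time applying one dense matrix to many vectors. When that matrix is defined by a sparse graph, one hopes to apply it in time close to the size of the graph.

We study this question for *$f$-distance matrices*. Let $G$ be a connected undirected graph with $N$ vertices, $m$ edges and positive edge weights. Put $\mathbf M_f^G=[f(\mathrm{dist}(u,v))]_{u,v}$, where $\mathrm{dist}$ is the shortest-path distance. The *$f$-integration* of a field $\mathbf x\in\mathbb R^N$ computes

$$
(\mathbf M_f^G\mathbf x)_u=\sum_{v}f(\mathrm{dist}(u,v))\,x_v\qquad\text{for all }u. \tag{1}
$$

Tensor fields are treated one coordinate at a time. Eq. 1 is the inner loop of interpolation on meshes, of Sinkhorn's algorithm with geodesic costs, and of masked attention in Topological Transformers.

Choromanski et al. (2024) call $f$ *$d$-cordial* if every matrix $[f(x_i+y_j)]$ with $n$ rows and columns in total can be applied to a vector in time $O(n\log^d n)$. Their fast tree-field integrator (FTFI) then computes Eq. 1 on any weighted tree in time $O(N\log^{d+1}N)$. They handle other graphs by passing to a spanning tree, which changes the distances. They ask whether their separator-based approach yields efficient exact algorithms on general or sparse graphs, and which conditions on graphs and functions make fast integration possible.

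Our contributions are as follows:

1. We show that the FTFI theorem fails on sparse graphs by almost the largest possible margin. One explicit function costs $O(N\log^5N)$ on all trees, $\Omega(N^{3/2})$ on grids and $N^{2-o(1)}$ on graphs of maximum degree three (Theorem 3.2).
2. We prove that small balanced separators are **necessary** for the FTFI theorem, whatever algorithm is used. We characterize the minor-closed classes on which it holds (Corollary 3.3).
3. We give a **dichotomy over all nonnegative functions** for approximate integration on general graphs. On the easy side, our algorithm runs in near-linear time and uses the true distances (Theorem 4.2).
4. We prove that no fixed fast linear operator can match the guarantee of this algorithm (Proposition 4.4).

## 2 Related work

Exact integration on graphs of bounded treewidth combines separators with orthogonal range searching (Cabello and Knauer, 2009; Cabello, 2022). Choromanski et al. (2026) apply this approach to Sinkhorn's algorithm, and reach bounded-genus graphs by approximating their metrics. Roy et al. (2026) adapt FTFI to the shape of the tree. We prove a converse to this line of work.

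**Lower bounds:** The usual evidence that distance problems are hard on sparse graphs is conditional (Roditty and Vassilevska Williams, 2013). It gives no bound once the distance matrix may be preprocessed. Strong unconditional bounds are known for circuits without subtraction (see Find et al., 2013), but FTFI is not such a circuit. We use the classical transcendence-degree method (Bürgisser et al., 1997). The difficulty is to make a graph produce many algebraically independent entries while keeping $f$ cordial. Our weighted grids follow Gavoille et al. (2004) and Abboud and Dahlgaard (2016). Our degree-three graphs adapt the midpoint construction of Kosowski et al. (2019). The search in Lemma 3.5 resembles the errata trees of Cole et al. (2004).

**Sampling for kernel sums:** Approximate integration on general graphs is known for non-increasing $f$ (Cohen, 1997, 2015; Cohen and Kaplan, 2007) and for $f(r)=r$ (Chechik et al., 2015). Backurs et al. (2018) estimate sums of kernels that vary polynomially in both directions, and Alman et al. (2020) study which Euclidean kernels allow fast multiplication. Our condition is one-sided: $f$ may rise polynomially and fall arbitrarily fast, any number of times. We combine Cohen's sketches with the random partitions behind tree embeddings (Călinescu et al., 2001; Fakcharoenphol et al., 2004).

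## 3 Exact Integration Needs Small Separators

In this section, we fix the model and state the lower bounds (Sec. 3.1). We then show that our function is cordial (Sec. 3.2) and construct the graphs on which it is hard (Sec. 3.3).

### 3.1 The model and the function - preliminaries

A *program* works on real numbers. Arithmetic, comparisons, $\exp$, $\log$, $\lfloor\cdot\rfloor$ and memory access each cost one operation. In our lower bounds, the program may depend arbitrarily on the weighted graph and may store any real constants. Preprocessing is therefore free.

**Lemma 3.1 (Transcendence).** *Suppose a program computes $\mathbf{Mx}$ exactly for every $\mathbf x\in[1,2]^N$ in at most $T$ operations. Then at most $2T$ entries of $\mathbf M$ are algebraically independent over $\mathbb Q$.*

The proof is in Appendix A.1. Define a set of integers and a trapezoidal bump:

$$
A=\{2^\alpha+2^\beta+2^{\alpha+\beta}:\ \alpha,\beta\in\mathbb Z,\ \alpha>\beta\ge1\},\qquad 
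\varphi(r)=\max\{0,\min\{1,\,2-4|r|\}\}.
$$

Different pairs $(\alpha,\beta)$ give different elements of $A$. The bump equals $1$ for $|r|\le\frac14$ and vanishes for $|r|\ge\frac12$. For coefficients $\gamma_a\in[-\frac1{10},\frac1{10}]$, let

$$
f_\gamma(r)=e^{-r}\Big(1+\sum_{a\in A}\gamma_a\,\varphi(r-a)\Big). \tag{2}
$$

The bumps are disjoint and have slope at most $4$. Hence $f_\gamma$ is continuous, strictly decreasing and within 10% of $e^{-r}$. We write $f_\star$ for the choice $\gamma_a=\frac1{10}\exp(-2^{1/a})$.

**Theorem 3.2 (Main lower bound).** *The function $f_\star$ is $4$-cordial. For suitable positive rational edge weights, exact $f_\star$-integration requires:*

- *(a) $\Omega(N^{3/2})$ operations on the square grid with $N$ vertices;*
- *(b) $N^2/2^{O(\sqrt{\log N})}$ operations on some $N$-vertex graph of maximum degree three, for infinitely many $N$;*
- *(c) at least $t|H|/144$ operations on some connected subgraph $H$ of any given $N$-vertex graph with a $k\times k$ grid minor. Here $t=\lfloor k/(4\lceil\log_2N\rceil)\rfloor$ and $|H|$ is the number of vertices of $H$.*

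**Corollary 3.3 (Converse to FTFI).** *Let $\mathcal G$ be a class of graphs, taken with arbitrary positive weights.*

1. *Suppose $\mathcal G$ is minor-closed. Every cordial function can be integrated on $\mathcal G$ in polylog-linear time if and only if $\mathcal G$ has bounded treewidth.*
2. *Suppose $\mathcal G$ is subgraph-closed and $f_\star$ can be integrated on $\mathcal G$ in time $O(N\log^dN)$. Then its $N$-vertex members have treewidth $O(\log^{10(d+1)}N)$, and hence balanced separators of that size.*

*Proof.* Chuzhoy and Tan (2021) show that a graph with no $k\times k$ grid minor has treewidth $O(k^9\,\mathrm{polylog}\,k)$. So a minor-closed class of unbounded treewidth contains every grid, and Theorem 3.2(a) applies. The algorithm for bounded treewidth is known and is recalled in Appendix A.2.

For the second claim, Theorem 3.2(c) gives $t=O(\log^dN)$. Every grid minor therefore has side $O(\log^{d+1}N)$, and the same treewidth bound finishes the proof. ∎

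### 3.2 Cordiality

The idea is as follows. If two numbers in a list differ by an element of $A$, each of the three binary digits of that element can be guessed from one of the two numbers. So one number guesses two digits, and in $A$ two digits leave at most two choices for the third.

**Lemma 3.4 (Leading digits).** *Given a set $Z$ of $n\ge2$ integers, we can compute in time $O(n\log n)$ sets $K(z)$ of size $O(\log n)$ such that*

$$\lfloor\log_2|z-z'|\rfloor\in K(z)\cup K(z')\qquad\text{for all distinct }z,z'\in Z.$$

*Proof.* Sort $Z$ as $z_1<\dots<z_n$. For each valid index $p\pm2^s$ with $s\ge0$, put $\lfloor\log_2|z_p-z_{p\pm2^s}|\rfloor$ and its successor into $K(z_p)$.

Given $p<q$, choose $s$ with $2^s\le q-p<2^{s+1}$. The union of $[z_p,z_{p+2^s}]$ and $[z_{q-2^s},z_q]$ is $[z_p,z_q]$. One of these two intervals therefore has length between $(z_q-z_p)/2$ and $z_q-z_p$. ∎

**Lemma 3.5 (Few candidates).** *Given a set $Z$ of $n\ge 2$ integers, we can compute in time $O(n\log^3n)$ lists $A(z)\subseteq A$ of size $O(\log^3n)$ such that, for $z,z'\in Z$,*

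$$z-z'\in A\quad\Longrightarrow\quad z-z'\in A(z)\cup A(z').$$

*Proof.* A *state* of $z$ consists of an integer position and a list of exponents. Initially $z$ has one state, with position $z$ and an empty list. We perform three rounds. In each round, we apply Lemma 3.4 to the set of all current positions. For every state at a position $p$ and every $s\in K(p)$, we add states at $p\pm2^s$, with $s$ appended to the list. Old states are kept. Each $z$ ends with $O(\log^3n)$ states.

Suppose $z-z'=2^{s_1}+2^{s_2}+2^{s_3}\in A$, with $s_1>s_2>s_3$. We claim that after round $h$ there are states of $z$ and $z'$ whose positions differ by $\sum_{l>h}2^{s_l}$ and whose lists partition $\{s_1,\dots,s_h\}$. This holds for $h=0$. In round $h+1$, the leading exponent of the difference is $s_{h+1}$. By Lemma 3.4, one of the two states can move by $2^{s_{h+1}}$ towards the other, which proves the claim.

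After round three, one of the two lists has at least two exponents. Call its first two $s$ and $s'$. The third exponent of $z-z'$ is then $s+s'$ or $|s-s'|$. So each state with at least two exponents proposes at most two elements of $A$. We let $A(z)$ collect the proposals of the states of $z$. ∎

**Lemma 3.6 (Cordiality).** *Given unit-cost access to its coefficients, every $f_\gamma$ is $4$-cordial. In particular, so is $f_\star$.*

*Proof.* Up to diagonal scalings by $e^{-x_i}$ and $e^{-y_j}$, the matrix $[f_\gamma(x_i+y_j)]$ is the all-ones matrix plus

$$\mathbf H=\Big[\sum_{a\in A}\gamma_a\varphi(x_i+y_j-a)\Big].$$

It suffices to compute $\mathbf{Hv}$. Sort the $x_i$ and the $y_j$. Group the rows by $p=\lfloor x_i\rfloor$ and the columns by $q=\lfloor y_j\rfloor$. The bump at $a$ can affect block $(p,q)$ only if $a=p+q+\delta$ with $\delta\in\{0,1,2\}$. Thus $\mathbf H$ is a sum of one block for each such triple $(p,q,a)$.

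Apply Lemma 3.5 to all the numbers $p+\delta$ and $-q$. Every triple has $a\in A(p+\delta)$ or $a\in A(-q)$. Each group tries its candidates and looks up the matching groups by binary search. After removing duplicates, every triple is *owned* by one of its two groups, and each group owns $O(\log^3n)$ triples.

Suppose a row group owns a triple. Each row of that block is an affine function of $y_j$ on three intervals of columns, and is zero elsewhere. Its product with $\mathbf v$ is obtained in time $O(\log n)$ from the prefix sums of $v_j$ and $y_jv_j$.

Suppose a column group owns a triple. Each of its columns adds an affine function of $x_i$ to the output on three intervals of rows. We record the coefficients at the interval endpoints in time $O(\log n)$. One final prefix-sum pass applies all these updates.

The total time is $O(n\log^4n)$. ∎

Rounding and logarithms are applied only to quantities derived from the $x_i$ and $y_j$. The vector $\mathbf v$ passes only through additions and multiplications by constants.

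### 3.3 Graphs with many distances in $A$

A weighted graph *hits* $a\in A$ if some distance in it lies within $\frac14$ of $a$.

**Lemma 3.7.** *If a graph with rational weights hits $\kappa$ elements of $A$, exact $f_\star$-integration on it takes at least $\kappa/2$ operations.*

*Proof.* Let $P$ be the product of the hit elements. By Eisenstein's criterion, $\theta=2^{1/P}$ has degree $P$. The numbers $1$ and $2^{1/a}=\theta^{P/a}$, for the hit $a$, are therefore linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, $e$ and the corresponding $\gamma_a$ are algebraically independent.

For each hit $a$, the matrix has an entry $e^{-r}(1+\gamma_a)$ with $r$ rational. The factor $e^{-r}$ is nonzero and algebraic over $\mathbb Q(e)$. These $\kappa$ entries are thus algebraically independent, and Lemma 3.1 applies. ∎

Across a pivot of a tree, a distance is a sum of two terms, one for each endpoint. We now build graphs in which it has a third term, chosen jointly by the two endpoints.

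A *model* of a grid in a graph is an array of disjoint connected vertex sets, called *cells*, in which neighboring cells are joined by an edge. A graph has a grid minor exactly when it contains such a model.

**Lemma 3.8 (Crossbars).** *Let a connected graph $H$ contain a grid model, split into a left and a right part, with at least $g$ columns on the right. Suppose $2g$ rows each have at least $L\ge1$ vertices in their left part. Then $H$ has positive rational weights that hit at least $Lg^2$ elements of $A$.*

*Proof.* Let the given rows be $r_1<\dots<r_{2g}$. Number the first $g$ columns of the right part $1,\dots,g$. For $b,c\in\{1,\dots,g\}$, define:

- $B_{bc}$: the cells of column $c$ in rows $r_b,\dots,r_{b+1}-1$;
- $S_b$: the left part of row $r_b$;
- $T_c$: row $r_{g+c}$ from its left end to column $c$, together with the cells of column $c$ in all rows from $r_{g+1}$ to $r_{g+c}$.

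These vertex sets are connected and disjoint. The $B_{bc}$ form a model of the $g\times g$ grid. Moreover, $S_b$ is adjacent to $B_{b1}$ and $T_c$ is adjacent to $B_{gc}$. Select one edge for each of these adjacencies, including those of the grid.

**The core:** For now, regard each $B_{bc}$ as a single vertex. Put $w_{bc}=2^{b+gc}$ and $\Lambda=w_{gg}$. Give vertical edges weight $\Lambda$. Give the edge from $B_{b,c-1}$ to $B_{bc}$ weight $\Lambda+w_{bc}-w_{b,c-1}$. The path from $B_{b1}$ along row $b$ and then down column $c$ to $B_{gc}$ has length

$$
w_{bc}+\sigma_b+\pi_c,\qquad\text{where }\ \sigma_b=\Lambda(g-b)-w_{b1},\quad \pi_c=\Lambda(c-1). \tag{3}
$$

This path is shortest. A path with more edges has length at least $\Lambda(g-b+c)$, which exceeds Eq. 3. A path with equally many edges makes its horizontal steps in rows $b'\ge b$, and horizontal weights increase with the row.

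**The tails:** Fix a large integer $R$. Root a spanning tree of $S_b$ at the endpoint of its selected edge, and list its vertices $u_{1b},u_{2b},\dots$ in breadth-first order. Weight this tree and the selected edge so that $u_{hb}$ is at distance $2^{R+h-b}-\sigma_b$ from $B_{b1}$. These distances are positive and increase with $h$, so the weights are positive. In the same way, place the vertices $v_{1c},v_{2c},\dots$ of $T_c$ at distances $2^{R+h+gc}-\pi_c$ from $B_{gc}$.

Each tail is attached by one edge, so it creates no shortcut. For $h\le L$, the distance from $u_{hb}$ to $v_{hc}$ is

$$
2^\alpha+2^\beta+2^{\alpha+\beta},\qquad\text{where }\ \alpha=R+h-b,\quad\beta=b+gc.
$$

For large $R$ we have $\alpha>\beta$, and $(\alpha,\beta)$ determines $(h,b,c)$. This gives $Lg^2$ different elements of $A$.

Finally, give the edges inside each $B_{bc}$ weight $1/(4|H|)$. Give all remaining edges weights too large to be useful. Each distance above increases by at most $\frac14$. ∎

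**Proof of Theorem 3.2(a).** In the $s\times s$ grid, apply Lemma 3.8 with $g=L=\lfloor s/2\rfloor$. Lemma 3.7 gives the bound $\lfloor s/2\rfloor^3/2$. ∎

**Proof of Theorem 3.2(b).** Let $D\ge1$, $q=2^D$ and $Q=\{0,\dots,q-1\}^D$. The linear map $\lambda(w)=\sum_{l=1}^D w_lq^{l-1}$ is injective on $Q$. Put $P=2Dq^2$ and $\Lambda=2^{2q^D}$.

Take layers $0,\dots,2D$, each a copy of $Q$. Join $w$ in layer $l-1$ to $w'$ in layer $l$ if they agree outside the coordinate congruent to $l$ modulo $D$. Give this edge weight $\Lambda(P+\|w-w'\|^2)$. To every edge from layer $D-1$ to a vertex $w$ of layer $D$, add a toll of $2^{2\lambda(w)+1}<\Lambda$.

Let $u$ lie in layer $0$ and $v$ in layer $2D$, with $u\equiv v\pmod 2$ coordinatewise. A path of $2D$ edges between them is determined by its vertex $w$ in layer $D$, and every $w$ occurs. Its length is

$$
\Lambda\Big(2DP+\tfrac12\|u-v\|^2+2\big\|w-\tfrac{u+v}2\big\|^2\Big)+2^{2\lambda(w)+1}.
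$$

The minimum is attained at $w=(u+v)/2$. A path with more edges has length at least $\Lambda(2D+1)P$, which exceeds this minimum.

There are $q^{2D}/2^D$ such pairs $(u,v)$, and $\|u-v\|^2$ takes at most $Dq^2$ values. So at least $\kappa=q^{2D}/(2^DDq^2)$ pairs share one value $\xi$. Put $B=\Lambda(2DP+\xi/2)$ and fix a large integer $R$.

Attach a leaf to each $u$ in layer $0$ by an edge of weight $2^{R-\lambda(u)}$. Attach a leaf to each $v$ in layer $2D$ by an edge of weight $2^{R+\lambda(v)+1}-B$. For each chosen pair, the two leaves are at distance $2^\alpha+2^\beta+2^{\alpha+\beta}$, where

$$\alpha=R-\lambda(u),\qquad\beta=\lambda(u)+\lambda(v)+1.$$

These exponents determine $(u,v)$, so at least $\kappa$ elements of $A$ are hit.

Now replace each vertex by a path with one vertex per incident edge. The new graph has maximum degree three and $N=\Theta(Dq^{D+1})$ vertices. Give the new edges weight $1/(4N)$, so that the same elements are still hit. Since $\kappa=N^2/2^{O(D)}$ and $D\le\sqrt{\log_2N}$, Lemma 3.7 finishes the proof. ∎

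**Proof of Theorem 3.2(c).** We may assume $t\ge1$. The cells of a model can have very different sizes, so we first find a model in which they are reasonably even.

Consider a square grid model whose cells contain $n$ vertices in total. It has four families of half-lines: left halves of rows, right halves of rows, upper halves of columns and lower halves of columns. Call the model *spread* if, in some family, the members other than the $t$ largest contain at least $n/8$ vertices together.

Suppose the model is not spread. Then some $2t$ rows contain more than $3n/4$ vertices, and so do some $2t$ columns. The cells where these rows and columns cross therefore contain more than $n/2$ vertices. Delete those cells. Merge every other cell of the chosen rows into the nearest cell of an unchosen row in its column, and treat the chosen columns symmetrically. We obtain a square model with side smaller by $2t$ and with fewer than $n/2$ vertices.

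Start from the given model of side $k$. After $\lceil\log_2N\rceil$ such steps, the side would be at least $k/2$ and the number of vertices less than one. So we reach a spread model earlier. Let $H$ be the subgraph induced by its cells, and put $n=|H|$.

By symmetry, the left halves of the rows have sizes $\ell_1\ge\ell_2\ge\cdots$ with $\sum_{p>t}\ell_p\ge n/8$. Since $\sum_{p>t}p^{-2}\le1/t$, some $p>t$ satisfies $p^2\ell_p\ge nt/8$. The right half has at least $g=\lfloor p/2\rfloor\ge p/3$ columns. Lemma 3.8 with $L=\ell_p$ gives at least $nt/72$ hits, and Lemma 3.7 applies. ∎

## 4 Approximate Integration on All Graphs

We now allow a relative error at each vertex. The only remaining condition concerns the growth of $f$.

**Definition 4.1 (upward doubling functions).** A function $f:[0,\infty)\to[0,\infty)$ is *upward doubling* with constant $C\ge1$ if $f(r')\le Cf(r)$ whenever $0<r\le r'\le2r$.

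This class contains all non-increasing $f\ge0$, the powers $r^p$ for $p\ge0$, and $\exp(c_2r^2+c_1r+c_0)$ for $c_2<0$. It is closed under sums and products. It excludes $e^r$, $1+\cos r$ and the indicator of $[1,2]$.

Let $U\ge1$ bound the ratio between any two edge weights, and between any two nonzero values $|x_v|$. We count an evaluation of $f$ or a random draw as one operation. The *Orthogonal Vectors* (OV) problem asks whether two lists of $n$ subsets of $\{1,\dots,D\}$ contain a disjoint pair, one set from each list.

**Theorem 4.2 (Dichotomy).** *Let $f:[0,\infty)\to[0,\infty)$.*

- *(a) Suppose $f$ is upward doubling with constant $C$. For every weighted graph, field $\mathbf x$ and $\epsilon\in(0,1)$, we can compute a vector $\mathbf y$ in expected time $O(C^3\epsilon^{-2}m\log^5(NU))$ such that, with probability at least $1-N^{-3}$,*

$$|y_u-(\mathbf M_f^G\mathbf x)_u|\le\epsilon\,(\mathbf M_f^G|\mathbf x|)_u\qquad\text{for all }u.$$

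- *(b) Suppose $f$ is not upward doubling. For every $K\ge1$ and $n$, there are $r<r'\le2r$ such that OV reduces in linear time to one integration of a $0/1$ field within a factor $K$ at every vertex. The graph has $O(nD)$ edges, each of weight $r/2$ or $r'/2$.*

The Strong Exponential Time Hypothesis excludes $n^{2-\delta}\mathrm{poly}(D)$-time algorithms for OV, for every $\delta>0$ (Williams, 2005). The reduction in (b) is given $r$, $r'$ and a threshold, which depend only on $f$, $K$ and $n$.

### 4.1 Distance sketches - preliminaries

Let $S$ be a set of *sources* with masses $x_v>0$ whose ratios are at most $U$. Give each source an independent exponential *clock* $\tau_v$ of rate $x_v$. For a vertex $u$, order the sources by distance from $u$, breaking ties by index.

Let $\mu_{uv}$ be the total mass of the sources that precede $v$. Let $\theta_{uv}$ be the second smallest of their clocks, or $\infty$ if there are fewer than two. The *sketch* of $u$ is $\mathcal L(u)=\{v\in S:\tau_v<\theta_{uv}\}$. It contains the source with the smallest clock in every ball around $u$ that has a source.

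**Lemma 4.3 (Cohen, 1997, 2015).** *All sketches, with their distances and thresholds, can be computed in expected time $O(m\log^3(NU))$. For any fixed numbers $c_v$, the estimator*

$$
\sum_{v\in\mathcal L(u)}\frac{c_vx_v}{1-e^{-x_v\theta_{uv}}} \tag{4}
$$

*has mean $\sum_{v\in S}c_vx_v$ and variance at most $\sum_{v\in S}c_v^2x_v\mu_{uv}$.*

We include a proof in Appendix A.3.

### 4.2 Integrating with filtered sketches

Lemma 4.3 alone does not suffice when $f$ increases. A heavy cluster very close to $u$ may contribute little to Eq. 1 and still dominate every $\mu_{uv}$. We use a random partition to filter out such clusters, for all $u$ at once.

**Proof of Theorem 4.2(a).** By splitting $\mathbf x$ into its positive and negative parts, we may assume $\mathbf x\ge0$. The sources are the vertices with $x_v>0$. We add the term $f(0)x_u$ exactly. Write $d_{uv}=\mathrm{dist}(u,v)$ and $Y_u=\sum_{v\ne u}f(d_{uv})x_v$.

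As $\rho$ ranges over the integer powers of two, the intervals $(3\rho,6\rho]$ partition $(0,\infty)$. Only $O(\log(NU))$ of them can contain a distance. For each such $\rho$, independently:

1. Draw clocks and compute the sketches. Let $z(u)$ be the source with the smallest clock within distance $\rho$ of $u$, or $\bot$ if there is none. For a source $v$, define $z'(v)$ likewise with radius $2\rho$.
2. Color each source, and the symbol $\bot$, red or blue by an independent fair coin. Call $u$ *active* if $z(u)$ is red. Let $S$ consist of the sources $v$ for which $z'(v)$ is blue.
3. Draw fresh clocks on $S$ and compute its sketches. For active $u$, let $Z_u^\rho$ be four times Eq. 4, with $c_v=f(d_{uv})\,\mathbf 1[3\rho<d_{uv}\le6\rho]$. For inactive $u$, put $Z_u^\rho=0$.

**Mean:** If $d_{uv}>3\rho$, the triangle inequality gives $z(u)\ne z'(v)$. So the event that $u$ is active and $v\in S$ has probability exactly $\frac14$. Hence $\mathbb EZ_u^\rho=Y_u^\rho:=\sum_vc_vx_v$, and $\sum_\rho Y_u^\rho=Y_u$.

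**Variance:** Fix $u$, and write $\mathrm{mass}\,I$ for the total mass of the sources whose distance from $u$ lies in $I$. Let $\nu$ be the mass of the sources $w$ with $d_{uw}\le\rho$ and $z'(w)\ne z(u)$.

If $d_{uw}\le\rho$, the ball of radius $2\rho$ around $w$ contains the ball of radius $\rho$ around $u$. It is also contained in the ball of radius $3\rho$ around $u$. So $\nu=0$ whenever the smallest clock within distance $3\rho$ of $u$ belongs to a source within distance $\rho$. If the larger ball contains a source, this fails with probability $\mathrm{mass}(\rho,3\rho]/\mathrm{mass}[0,3\rho]$. Since $\nu\le\mathrm{mass}[0,3\rho]$, we always have

$$\mathbb E\nu\le\mathrm{mass}(\rho,3\rho].$$

If $u$ is active, every $w\in S$ has $z'(w)\ne z(u)$. In step 3 we then have $\mu_{uv}\le\nu+\mathrm{mass}(\rho,d_{uv}]$. When $c_v\neq0$, the right side has expectation at most $2\,\mathrm{mass}(\rho,d_{uv}]$. Lemma 4.3 gives

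$$
\mathbb E(Z_u^\rho)^2\le16(Y_u^\rho)^2+32\sum_vc_v^2x_v\,\mathrm{mass}(\rho,d_{uv}].
$$

If $c_v\ne0$ and $\rho<d_{uw}\le d_{uv}$, then $d_{uv}<8d_{uw}$, so $f(d_{uv})\le C^3f(d_{uw})$. Thus $c_v\,\mathrm{mass}(\rho,d_{uv}]\le C^3Y_u$, and

$$\mathbb E(Z_u^\rho)^2\le48\,C^3\,Y_u^\rho\,Y_u.$$

The scales are independent. So $\sum_\rho Z_u^\rho$ has mean $Y_u$ and variance at most $48C^3Y_u^2$.

We take the median of $O(\log N)$ averages, each of $O(C^3/\epsilon^2)$ independent copies. Chebyshev's inequality, a Chernoff bound and a union bound over $u$ give the error guarantee. Each copy makes $O(\log(NU))$ calls to Lemma 4.3, which gives the running time. ∎

**Proof of Theorem 4.2(b).** We use a weighted form of the reduction of Roditty and Vassilevska Williams (2013). Choose $r<r'\le2r$ with $f(r')>K^2nf(r)$. Create a vertex for each set and for each element that occurs. Join each set to its elements by edges of weight $r/2$. Join one extra vertex to all sets by edges of weight $r'/2$.

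The graph is bipartite, and a path with at least four edges has length at least $2r\ge r'$. So two sets are at distance $r$ if they intersect, and at distance $r'$ otherwise.

Let $\mathbf x$ be the indicator of the second list. At a set of the first list, Eq. 1 equals $nf(r)$ if the set has no disjoint partner. Otherwise it is at least $f(r')$. Comparing a factor-$K$ approximation with $Knf(r)$ distinguishes the two cases. ∎

**Learnable functions:** The samples do not depend on $f$, and $\sum_\rho Z_u^\rho$ is unbiased for every real-valued $f$. The same samples therefore give unbiased derivatives of Eq. 1 with respect to the parameters of $f$.

**Topological Transformers:** For a nonnegative feature map $\phi$ and scalar values $s_v$, masked attention outputs

$$
\frac{\sum_vf(d_{uv})\,\phi(\mathbf q_u)^\top\phi(\mathbf k_v)\,s_v}{\sum_vf(d_{uv})\,\phi(\mathbf q_u)^\top\phi(\mathbf k_v)}.
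$$

Apply Theorem 4.2(a), with $\epsilon\le\frac12$, to the coordinates of $\phi(\mathbf k_v)$ and $\phi(\mathbf k_v)s_v$. The denominator has relative error at most $\epsilon$. The numerator has error at most $\epsilon\max_v|s_v|$ times the denominator. Every output is thus correct to within $4\epsilon\max_v|s_v|$, with the mask defined on the original graph.

### 4.3 Why the samples depend on the field

A *linear circuit* is a directed acyclic graph with real edge weights, in which each node computes the weighted sum of its predecessors. Once built, tree ensembles and random-feature masks are linear circuits. Our algorithm is not, because its clocks depend on $\mathbf x$. This dependence is necessary.

**Proposition 4.4.** *Choose the $\gamma_a=\pm\frac1{10}$ by independent fair coins. Almost surely, the following holds for all large enough weighted graphs from Theorem 3.2(a) and (b). Every linear circuit that approximates all entries of $\mathbf M^G_{f_\gamma}$ within 5% has $\Omega(N^{3/2}/\log N)$ edges in case (a), and $N^{2-o(1)}$ edges in case (b).*

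The proof is in Appendix A.4. This $f_\gamma$ is decreasing, so Theorem 4.2(a) applies to it.

## 5 Conclusion

We showed that the FTFI theorem cannot be extended to grids or to general sparse graphs. It holds on a minor-closed class exactly when the treewidth is bounded, and on any subgraph-closed class it requires small separators. With a small relative error, sampling gives near-linear integration on all graphs for upward doubling functions, and all other nonnegative functions are OV-hard.

## A Theoretical results

### A.1 Proof of Lemma 3.1

The *trace* of a run records its instructions, addresses, comparison outcomes and rounded values. There are countably many traces, so one is shared by a set $E$ of inputs of positive measure. On $E$, the output is given by a fixed straight-line program $F$ with at most $T$ gates, in which the rounded values are constants. Each gate has at most two arguments and is smooth wherever it is defined.

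Take a Lebesgue density point $\mathbf x_0\in E$. The map $F(\mathbf x)-\mathbf{Mx}$ is smooth near $\mathbf x_0$ and vanishes on $E$. Its Jacobian at $\mathbf x_0$ is zero, since otherwise $E$ would locally lie in a hypersurface. So the Jacobian of $F$ at $\mathbf x_0$ is $\mathbf M$.

By the chain rule, every entry of $\mathbf M$ is an integer polynomial in the partial derivatives of the gates at this input. There are at most $2T$ such numbers, so the entries lie in a field of transcendence degree at most $2T$. ∎

### A.2 Graphs of bounded treewidth

We follow Cabello and Knauer (2009). Let the treewidth be at most a constant $w$, and let $f$ be $d$-cordial. A tree decomposition can be found in linear time (Bodlaender, 1996). One of its bags $S$ separates the other vertices into sets $V_1,V_2$, each of size at most $2N/3$. Dijkstra's algorithm gives the rows and columns indexed by $S$.

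For pairs inside $V_l$, we recurse on $V_l\cup S$, with the field set to zero on $S$. We make $S$ a clique weighted by the true distances. This preserves both the distances and the treewidth bound.

For $u\in V_1$ and $v\in V_2$, we have $d_{uv}=\min_{s\in S}(d_{us}+d_{sv})$. A given $s$ is the first minimizer exactly when at most $w$ comparisons hold, each between a number depending on $u$ and a number depending on $v$. Range trees partition these pairs into blocks with $O(N\log^wN)$ rows and columns in total. Each block has the form $[f(d_{us}+d_{sv})]$, so cordiality applies to it and to its transpose. The recursion takes time $O(N\log^{d+w+1}N)$. ∎

### A.3 Proof of Lemma 4.3

**Construction:** Run Dijkstra's algorithm from the sources in increasing order of their clocks. Prune the search at any vertex whose sketch already has two entries preceding the current source. Add the source to the sketch of every other vertex reached.

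Suppose $v\in\mathcal L(u)$ and $w$ lies on a shortest path from $v$ to $u$. Every source preceding $v$ at $w$ also precedes it at $u$, so $v\in\mathcal L(w)$. The search therefore reaches $u$ with the true distance. If $v\notin\mathcal L(u)$, then the first two sources in the order of $u$ with clocks below $\tau_v$ precede $v$. They are already in the sketch, so $v$ is rejected. The two smallest clocks of every prefix belong to the sketch, so the thresholds can be read from it.

Split the sources into $O(\log(2U))$ classes, each with masses within a factor two. The $p$-th member of a class enters $\mathcal L(u)$ only if its clock is one of the two smallest among the first $p$ members. This has probability $O(1/p)$. Hence $\mathbb E|\mathcal L(u)|=O(\log N\log(2U))$. The total work is $O(\log N\sum_u\deg(u)(1+|\mathcal L(u)|))$, which gives the time bound.

**Estimation:** Reveal the clocks in the order of $u$. Given the earlier clocks, $v$ enters the sketch with probability $1-e^{-x_v\theta_{uv}}$. So its term in Eq. 4 has conditional mean $c_vx_v$, and different terms are uncorrelated. Its conditional variance is

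$$\frac{c_v^2x_v^2}{e^{x_v\theta_{uv}}-1}\le\frac{c_v^2x_v}{\theta_{uv}}.$$

View the clocks as first arrivals of independent Poisson processes. Then $\theta_{uv}$ is at least the second arrival of a Poisson process of rate $\mu_{uv}$. The reciprocal of that arrival has mean $\mu_{uv}$, which proves the variance bound. ∎

### A.4 Proof of Proposition 4.4

The weighted graphs do not depend on $\gamma$. Let one of them hit $\kappa\le N^2$ elements, and choose a pair $(u,v)$ for each hit $a$. If $\widetilde{\mathbf M}$ approximates all entries within 5%, then $\widetilde M_{uv}-e^{-d_{uv}}$ has the sign of $\gamma_a$. This is because $1.1\cdot0.95>1>0.9\cdot1.05$.

There are $N^{O(s)}$ underlying graphs of circuits with at most $s\le\kappa$ edges. For each, these $\kappa$ differences are polynomials of degree at most $s$ in $s$ edge weights. Warren (1968) shows that $\kappa$ polynomials of degree at most $\Delta$ in $s\le\kappa$ variables have at most $(4e\Delta\kappa/s)^s$ strict sign patterns.

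So the probability that some circuit with at most $s$ edges succeeds is at most $N^{O(s)}2^{-\kappa}$. For $s=\lfloor c\kappa/\log N\rfloor$ and a small constant $c>0$, this is at most $2^{-\kappa/2}$. These probabilities are summable over both graph families, and the Borel–Cantelli lemma completes the proof. ∎

## B Limitations

The function $f_\star$ is designed for the lower bound, and the hard weights have up to $O(N)$ bits. Our theorem shows that cordiality does not suffice beyond small treewidth. It gives no unconditional bound for a particular smooth kernel such as $e^{-r}$. For subgraph-closed classes that are not minor-closed, Corollary 3.3 gives only a necessary condition. Theorem 4.2(b) is a reduction. It yields a time lower bound under the OV hypothesis, in a model that can represent its weights and threshold. The sampling algorithm depends polynomially on $1/\epsilon$, and we have not evaluated it experimentally.
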